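\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\ve}{\varepsilon}
\newcommand{\Ew}{\operatorname{E}}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\numberwithin{equation}{section}

\title{The optimal expected finite sample breakdown point\\ in scale-shape models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ruckdeschel and Horbenko introduced the expected finite sample breakdown point (EFSBP) and evaluated it for particular estimators of scale and shape in the generalized Pareto, generalized extreme value, Weibull and Gamma models. We determine the optimum in all their settings, over all scale-equivariant estimators that follow the shape parameter to the ends of its range.

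Without restriction on the shape, the optimum is exactly $\lfloor (n-1)/2\rfloor/n$ for every $n\ge4$. In the two extreme value models restricted to positive shape, it is $\min(1/2,\delta)+\kappa/\sqrt n+o(1/\sqrt n)$, where $\delta$ is the total variation distance to the submodel with shape zero. We identify the constant $\kappa$, and in the Pareto case reduce both constants to one elementary maximization.

The optimum can be attained by modifying any consistent equivariant estimator on an event of vanishing probability, so it costs no asymptotic efficiency.
\end{abstract}

\section{Introduction}

The capital a bank holds against operational risk is computed from a fitted tail, commonly a generalized Pareto distribution (GPD). One would like to know, before seeing the data, how many faulty records such a fit will survive. For this purpose Ruckdeschel and Horbenko (2012), cited as RH below, averaged the finite sample breakdown point of Donoho and Huber (1983) over the ideal model. Their main results, Propositions 5.1--5.3, give this \emph{EFSBP} and its limit for the Pickands estimator and for a location-dispersion estimator, MedkMAD. Two further estimators are treated by simulation. None of the four is best throughout, and in the generalized extreme value model (GEVD) none reaches $16\%$ at the reference shape $0.7$.

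We ask how large the EFSBP can be. If the shape $\xi$ is unrestricted, the answer is $\lfloor(n-1)/2\rfloor/n$ in all four families. The harder case, and the one relevant to operational risk, is the restriction $\xi>0$ in the GPD and GEVD. There we find the optimum up to $o(n^{-1/2})$. For example, among estimators that return a nonpositive shape for exponential data with probability at least $p$, the best EFSBP at the GPD with $\xi=0.7$ is, with rounded constants,
\[
0.1346-0.44\,\Phi^{-1}(p)/\sqrt n+o(1/\sqrt n).
\]

The first-order upper bounds we use are of known type, see Davies and Gather (2005) and He and Simpson (1993). Minimum distance estimators come within a factor two of the distance bound (Donoho and Liu, 1988). An asymptotic value of $50\%$ is known for explicit Weibull estimators (Boudt et al., 2011) and, under suitable conditions, for minimum divergence estimators (Roy et al., 2023), and we claim no novelty for that figure as such. What we add is the exact finite sample optimum in the unrestricted settings and, in the restricted ones, the removal of the factor two at all shapes simultaneously and the sharp second-order term.

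The restricted problem is related to the resistance and breakdown of tests (Ylvisaker, 1977; He et al., 1990; Zhang, 1996; Ke and Avella Medina, 2026), of which Coakley and Hettmansperger (1992) studied an expected version. For adversarial testing, Barni and Tondi (2016) identify the first-order threshold as a transport distance, and Yu (2019) proves a central limit theorem for Strassen's transport problem between two product measures. Our converse concerns an expected distance at a prescribed level and with unknown scale. It rests on a refined analysis of the coupling of Marton (1986).

Section~\ref{S2} sets up the models, and Section~\ref{S3} the breakdown notions and first-order bounds. Section~\ref{S4} defines the estimators. Section~\ref{S5} contains the main results, Theorems~\ref{T1} and~\ref{T2}, a numerical comparison, and an extension to general scale-shape families. All proofs are in Appendix~\ref{App}.

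\section{Model Setting}\label{S2}

We identify a distribution with its c.d.f. We write $\|\cdot\|$ for the supremum norm, $d_v(P,Q)=\sup_B|P(B)-Q(B)|$ for the total variation distance, and $\hat F_y$ for the empirical distribution of $y\in\R^n$. If a set $B$ has at most $k$ boundary points, then
\begin{equation}\label{bdry}
|G(B)-G'(B)|\le k\|G-G'\|\quad\text{for all distributions }G,G'.
\end{equation}

\subsection{The Scale-Shape Families}

For $\vartheta=(\beta,\xi)\in\Theta=(0,\infty)\times\Xi$, let $P_\vartheta$ be the law of $\beta X_1$, where $X_1\sim P_\xi$. In the GPD and GEVD, $P_\xi$ is the law of
\[
(e^{\xi Z}-1)/\xi,\qquad Z\sim Q.
\]
Here $Q=P_0$ has density $g(z)=e^{-z}1_{\{z>0\}}$ for the GPD and $g(z)=\exp(-z-e^{-z})$ for the GEVD. In the Weibull and Gamma families, $P_\xi$ has density $\xi x^{\xi-1}\exp(-x^\xi)$ and $x^{\xi-1}e^{-x}/\Gamma(\xi)$, respectively, on $x>0$. As in RH, location is known and there are six settings:
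\begin{itemize}
\item \emph{unrestricted}: GPD and GEVD with $\Xi=\R$, Weibull and Gamma with $\Xi=(0,\infty)$;
\item \emph{restricted}: GPD and GEVD with $\Xi=(0,\infty)$.
\end{itemize}

\paragraph{Equivariance}
An estimator $T$ is a sequence of Borel maps $T_n=(\hat\beta_n,\hat\xi_n):\R^n\to[-\infty,\infty]^2$. A value outside $\Theta$ is a failure. All estimators are assumed \emph{scale-equivariant}, that is, $T_n(\lambda y)=(\lambda\hat\beta_n(y),\hat\xi_n(y))$ for $\lambda>0$. We may therefore take the ideal sample to be $X\sim P_\xi^n$. \emph{Consistent} means consistent in probability at every $\vartheta\in\Theta$.

\paragraph{Distance to shape zero}
In a restricted setting fix $\xi>0$. Let $P^t=P_{(e^t,\xi)}$, with density $f_t$, and put
\begin{gather*}
B_t=\{f_t>g\},\qquad D(t)=d_v(P^t,Q)=P^t(B_t)-Q(B_t),\\
\delta=\delta(\xi)=\inf_tD(t),\qquad M=\{t:D(t)=\delta\}.
\end{gather*}
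The function $D$ is continuous and positive, and tends to $1$ as $|t|\to\infty$. So $\delta>0$, and $M$ is compact and nonempty.

\begin{Lem}\label{Lcross}
In both restricted settings, $f_t\ne g$ holds $Q$-a.e., $B_t$ has at most five boundary points, and $\|P_\xi-Q\|<\xi$.
\end{Lem}

\subsection{Replacement Model}

Let $d(x,y)=\#\{i:x_i\neq y_i\}$ and $d(x,A)=\inf_{y\in A}d(x,y)$. A sample with at most $m$ gross errors is any $y\in\R^n$ with $d(X,y)\le m$. The positions and values of the errors may depend on $X$.

\section{Global Robustness: Bounds for the Breakdown Point}\label{S3}

\begin{Def}
(a) The \emph{finite sample breakdown point} (FSBP) $\ve_n^*(T;x)$ is the largest fraction $m/n$ such that $\{T_n(y):d(x,y)\le m\}$ lies in a compact subset of $\Theta$. It is $0$ if there is no such $m$.

(b) The \emph{EFSBP} is $\bar\ve_n^*(T;\xi)=\Ew\ve_n^*(T;X)$.

(c) The \emph{asymptotic breakdown point} (ABP) $\ve^*(T;\xi)$ is the supremum of all $\ve$ for which some compact $K\subset\Theta$ satisfies
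\[
\Pr\big(T_n(y)\in K\text{ for all $y$ with }d(X,y)\le\ve n\big)\to1.
\]
\end{Def}

Parts (a) and (b) follow the conventions of RH. Part (c) is Hampel's notion with replacement neighborhoods in place of Prokhorov neighborhoods, which are not scale invariant.

\paragraph{Breakdown and the boundary of the model}
Put $b(\xi)=1/2$ in the unrestricted settings and $b(\xi)=\min(1/2,\delta(\xi))$ in the restricted ones.

\begin{Prop}\label{Pup}
(a) Every estimator satisfies $\ve_n^*(T;x)\le\lfloor(n-1)/2\rfloor/n$ for all $x$.

(b) Every consistent estimator satisfies $\ve^*(T;\xi)\le b(\xi)$.

(c) In a restricted setting, if $Q^n(\hat\xi_n\notin\Xi)\ge p>0$, then
$\bar\ve_n^*(T;\xi)\le\delta(\xi)+\sqrt{\log(1/p)/(2n)}$.
\end{Prop}

Part (a) is a case of Davies and Gather (2005, Theorem 3.2). For odd $n$ and distinct observations it exceeds the bound (3.4) of RH by $1/n$. That bound deducts the highest multiplicity of a data point, whereas for the scale group only observations equal to $0$ need be deducted.

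\paragraph{Breakdown and truncation}
Maximizing the EFSBP makes sense only if cheap tricks are ruled out. As Davies and Gather (2005, Section 6) point out in a regression example, truncation at an $n$-dependent level preserves consistency and formally prevents breakdown. Here one could confine $\hat\xi_n$ to $[1/n,n]$. We exclude this by asking that the estimator follow the true shape out of every compact set.

\begin{Def}
An estimator is \emph{responsive at level} $p$ if
\[
\liminf_{n\to\infty}\ \inf_{K\subset\Xi\text{ compact}}\ \liminf_{\xi\to\partial\Xi}P_\xi^n(\hat\xi_n\notin K)\ge p,
\]
where $\xi\to\partial\Xi$ refers to both ends of $\Xi$.
\end{Def}

Median-unbiased estimators have level $1/2$. In a restricted setting, $d_v(P_\xi,Q)\to0$ as $\xi\downarrow0$ by Scheff\'e's lemma, so the requirement at that end reads
\begin{equation}\label{level}
\liminf_{n\to\infty}Q^n(\hat\xi_n\notin\Xi)\ge p.
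\end{equation}
Our upper bounds use only \eqref{level}. It holds with $p=1/2$ whenever $\sqrt n\,\hat\xi_n$ has a centered nondegenerate normal limit at shape zero.

\section{Robust Estimators}\label{S4}

\subsection{A Dispersion Measure on the Logarithmic Scale}

For a distribution $G$, let $m(G)$ be the lower median of $|x|$, and put
\begin{gather*}
H_G(h)=\sup_{a>0}G\{x:a\le|x|\le ae^h\},\qquad s_\alpha(G)=\inf\{h\ge0:H_G(h)>\alpha\},\\
s(G)=s_{1/2}(G)+\min\{1,s_{3/5}(G)\}.
\end{gather*}
Thus $s_{1/2}$ is the length of the shortest half (Rousseeuw and Leroy, 1988) of $\log|x|$. The second term delays implosion without hastening explosion. The coverage $3/5$ is chosen below $1-1/e$, the mass which the GEVD gives to $(0,\infty)$. Let $\sigma(\xi)=s(P_\xi)$, always regarded on the unrestricted range of $\xi$.

\begin{Lem}\label{Lsh}
In all four families, $s$ and $m$ are positive, finite and $\|\cdot\|$-continuous at each $P_\xi$. The function $\sigma$ is continuous, and tends to $0$ at one end of its range and to $\infty$ at the other. For fixed $n\ge10$, given that more than $3n/5$ observations are positive, $s(\hat F_X)$ has the same two limits in probability.
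\end{Lem}

\subsection{Guarded Estimators}

Let $S_n=(\tilde\beta_n,\tilde\xi_n)$ be any consistent estimator. Such estimators exist: one can match two moments in the Gamma family and two quantiles in the others. (In the GPD and GEVD, the quantiles of levels $Q(2)$ and $Q(1)$ have ratio $1+e^\xi$.) We keep $S_n$ as long as it agrees with $\hat s=s(\hat F_y)$ and $\hat m=m(\hat F_y)$ up to a factor two. Checking an efficient estimator against a resistant one is an established idea, see He and Wang (1996).

\paragraph{Shape}
Where $S_n\notin\Theta$, first replace it by $(\hat m,1)$. If $\hat s\in\{0,\infty\}$, declare a failure by setting $\hat\xi_n=\infty$. Otherwise the set
\[
C=\{\zeta:\hat s/2\le\sigma(\zeta)\le2\hat s\}
\]
is compact and nonempty by Lemma~\ref{Lsh}. Let $\xi^\circ$ be the point of $[\min C,\max C]$ nearest to $\tilde\xi_n$. No monotonicity of $\sigma$ is needed. In the unrestricted settings put $\hat\xi_n=\xi^\circ$.

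\paragraph{Restriction to positive shape}
Let $\Delta(G)=\inf_{\lambda>0}\|G-Q(\cdot/\lambda)\|$. By \emph{failure sets} we mean scale-invariant Borel sets
\[
A_n\subset\{y\in\R^n:\Delta(\hat F_y)\le n^{-1/4}\}.
\]
In the restricted settings put $\hat\xi_n=0$ on $A_n$, and $\hat\xi_n=\max\{\xi^\circ,\Delta(\hat F_y)\}$ off $A_n$.

\paragraph{Scale}
If $\hat\xi_n\in\Xi$, let $\hat\beta_n$ be the point nearest to $\tilde\beta_n$ in the interval
\begin{equation}\label{scale}
\big[\tfrac12\,\hat m/m(P_{\hat\xi_n}),\ 2\,\hat m/m(P_{\hat\xi_n})\big].
\end{equation}
Otherwise let $\hat\beta_n=\hat m$. The resulting estimator $T$ is scale-equivariant. We call it the \emph{guarded version} of $S$.

\section{Calculation of the Optimal (E)FSBP}\label{S5}

\subsection{Guarded Estimators}

\begin{Thm}[Breakdown for guarded estimators]\label{T1}
In each of the six settings, let $T$ be the guarded version of a consistent estimator $S$, with arbitrary failure sets. Then for every $\xi\in\Xi$:

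(a) $P_\xi^n(T_n=S_n)\to1$.

(b) $\ve^*(T;\xi)=b(\xi)$.

(c) For $n\ge4$, almost surely,
\[
n\,\ve_n^*(T;X)=\begin{cases}\lfloor(n-1)/2\rfloor&\text{(unrestricted)},\\
\min\big\{\lfloor(n-1)/2\rfloor,\ (d(X,A_n)-1)_+\big\}&\text{(restricted)}.\end{cases}
\]

(d) In the unrestricted settings $T$ is responsive at level $1$. In the restricted ones it is responsive at level $\liminf_nQ^n(A_n)$.
\end{Thm}

By Proposition~\ref{Pup}, a single estimator thus has the optimal ABP at all shapes, and in the unrestricted settings the optimal EFSBP is exactly $\lfloor(n-1)/2\rfloor/n$. By (a), $T$ has the same limit laws as $S$ in the model and under contiguous alternatives. In particular, it is efficient wherever $S$ is.

\subsection{The Optimal EFSBP under the Restriction $\xi>0$}

Fix $\xi>0$. Let $U$ and $V$ be the centered Gaussian processes on $\R$ whose covariances are those of $(1_{B_t}(e^tX_1))_t$ with $X_1\sim P_\xi$, and of $(1_{B_t}(Z))_t$ with $Z\sim Q$, respectively. Both have continuous versions. Let $\phi(u)$ be $u$, $\min(u,0)$ or $0$ according as $\delta<1/2$, $\delta=1/2$ or $\delta>1/2$. For $0<p<1$ put
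\begin{equation}\label{kappa}
\kappa(p)=\sup\Big\{\Ew\phi\big(\min_{t\in M}(U_t-c_t)\big):\ c:M\to\R\text{ continuous},\ \Pr(V<c\text{ on }M)\ge p\Big\}.
\end{equation}
If $\delta<1/2$ and $M=\{t\}$, this is $-\Phi^{-1}(p)\sqrt{Q(B_t)(1-Q(B_t))}$, where $\Phi$ is the standard normal c.d.f.

\begin{Thm}[Optimal EFSBP]\label{T2}
In the restricted GPD or GEVD, let $\xi>0$ and $0<p<1$. Then $\kappa(p)$ is finite, and the following hold.

(a) Every estimator satisfying \eqref{level} has
\[
\bar\ve_n^*(T;\xi)\le b(\xi)+\kappa(p)/\sqrt n+o(1/\sqrt n).
\]

(b) There are failure sets for which the guarded version of every consistent estimator is responsive at level $p$ and attains equality in (a).
\end{Thm}

The failure sets in (b) depend on $\xi$. The estimator is therefore optimal to second order at a chosen reference shape, and to first order at all shapes. We do not claim second-order optimality at several shapes at once.

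The difficulty in (a) is that the set where $T_n$ fails is arbitrary. The usual concentration argument, which gives Proposition~\ref{Pup}(c), loses a term of exactly the order we want to determine. The next lemma removes this loss. It says that, up to $o(\sqrt n)$, the cost of moving a sample into a set is the change in one single count.

\begin{Lem}\label{Ltr}
Let $P,Q$ have densities $f,g$, and let $B=\{f>g\}$ and $N(x)=\#\{i:x_i\in B\}$. Let $E\subset\R^n$ be a Borel set with $Q^n(E)=e^{-\Lambda}>0$. There is a coupling of $X\sim P^n$ and $Y\sim Q^n(\,\cdot\mid E)$ such that
\[
R=d(X,Y)-\big(N(X)-N(Y)\big)\ge0
\]
satisfies, for every $\tau>0$ and with $\omega(\tau)=Q(|\sqrt f-\sqrt g|\le\tau\sqrt g)$,
\[
\Ew R\le2\sqrt{n\,\omega(\tau)\Lambda}+(1+2/\tau)\Lambda.
\]
In particular, if $Q(f=g)=0$, then $\Ew R=o(\sqrt n)$ uniformly over sets $E$ with bounded $\Lambda$.
\end{Lem}

The lemma also shows that the influence function at shape zero is essentially prescribed if the EFSBP is to come within $O(n^{-1/2})$ of $\delta$.

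\begin{Cor}\label{Cif}
Suppose that $\sqrt n\,\hat\xi_n(Y)=n^{-1/2}\sum_i\psi(Y_i)+o_P(1)$ for $Y\sim Q^n$, where $\psi\in L_2(Q)$ is centered and nonzero. If for some $t\in M$ the function $\psi$ is not a positive multiple of $1_{B_t}-Q(B_t)$, then $\sqrt n\,(\bar\ve_n^*(T;\xi)-\delta(\xi))\to-\infty$.
\end{Cor}

For the GEVD we have not proved that $M$ is always a single point, and \eqref{kappa} does not require it. For the GPD everything is explicit.

\begin{Prop}[GPD]\label{PGPD}
In the restricted GPD, $M$ is a single point and
\begin{equation}\label{delta}
\delta(\xi)=\max_{0<u<1}\Big\{(1-u)\,u^{u/(1-u)}-\big(1-u^{1/(1+\xi)}\big)^{1+1/\xi}(1-u)^{-1/\xi}\Big\}.
\end{equation}
The maximizer $u_0$ is unique. Put $\gamma=(1-u_0)u_0^{u_0/(1-u_0)}$ and $h_0=-\log u_0$. If $\delta(\xi)<1/2$, then
\[
\kappa(p)=-\Phi^{-1}(p)\sqrt{\gamma(1-\gamma)},
\]
and in Theorem~\ref{T2}(b) one may take
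\begin{equation}\label{AGPD}
A_n=\big\{y:\ \Delta(\hat F_y)\le n^{-1/4},\ H_{\hat F_y}(h_0)\ge\gamma+\kappa(p)/\sqrt n\big\}.
\end{equation}
\end{Prop}

\subsection{Illustration at the Reference Shape}

Table~\ref{Tab} compares the optimum at $\xi=0.7$ with the best values in RH. The two restricted optima are numerical evaluations of $\delta$, and no proof depends on them. For the GPD, $u_0\approx0.082$ and $\gamma\approx0.73$.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c|c}
Setting&RH, analytic limit&RH, simulated, $n=1000$&Optimal limit\\\hline
GPD, $\xi\in\R$&44.75&49.75&50\\
GEVD, $\xi\in\R$&15.42&15.39&50\\
Weibull&47.56&49.01&50\\
Gamma&49.47&49.46&50\\
GPD, $\xi>0$&11.87&16.06&$\approx13.46$\\
GEVD, $\xi>0$&6.13&7.22&$\approx20$
\end{tabular}
\caption{EFSBP in percent at $\xi=0.7$.}\label{Tab}
\end{table}

The simulated value $16.06\%$, reported for the estimator MedQn, lies above $\delta(0.7)$. By Proposition~\ref{Pup}(c), such a value cannot persist as $n$ grows unless the estimator returns a nonpositive shape for exponential data with only exponentially small probability.

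\subsection{Other Scale-Shape Families}

The first-order result does not depend on the four families. Let $\Xi\subset\R^k$ be open, and let $P_\xi$ have a Lebesgue density which is $L_1$-continuous in $\xi$. Assume that $|X_1|$ has a unique median under each $P_\xi$. Put
\[
\delta^*(\xi)=\sup_{K\subset\Xi\text{ compact}}\ \inf\{d_v(P_\xi,P_{(\beta,\zeta)}):\beta>0,\ \zeta\in\Xi\setminus K\}.
\]

\begin{Prop}\label{Pgen}
Every consistent estimator $S$ has $\ve^*(S;\xi)\le\min(1/2,\delta^*(\xi))$. For every such $S$ there is an estimator $T$ which, at all $\xi$, attains this bound and satisfies $P_\xi^n(T_n=S_n)\to1$.
\end{Prop}

\section*{Conclusion}

In the unrestricted settings, the differences in breakdown behavior found by RH are properties of their estimators. All four models allow the breakdown point of the median at every sample size $n\ge4$. Under the restriction $\xi>0$ the model itself imposes a limit, namely its distance to shape zero. The next term of the optimal EFSBP is fixed by how often the estimator admits a nonpositive shape when the true shape is zero. These results concern breakdown only, and we have not tried to minimize the bias below the breakdown point.

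\appendix
\section{Proofs}\label{App}

\begin{proof}[Proof of Lemma~\ref{Lcross}]
In the GPD,
\begin{equation}\label{llr}
\log(f_t/g)(x)=x-t-(1+1/\xi)\log(1+\xi e^{-t}x)
\end{equation}
is strictly convex on $x>0$. It has at most two zeros, and $B_t$ has at most three boundary points.

In the GEVD put $a=1/\xi$, $k=e^t/\xi$ and $v=1+\xi e^{-t}x$. For $v\le0$ we have $f_t=0<g$. For $v>0$ the log-likelihood ratio is
\[
\ell(v)=-(1+a)\log v-v^{-a}+k(v-1)+e^{-k(v-1)}-t.
\]
The equation $(v^2\ell'')'=0$ is equivalent to $v^{a+2}(kv-2)e^{-kv}=a^2(a+1)k^{-2}e^{-k}$. The left side is strictly log-concave where it is positive, so there are at most two solutions. By Rolle's theorem, $\ell''$ has at most three zeros and $\ell$ at most five. As $\ell(0+)=-\infty$, every boundary point of $B_t$ is one of these zeros.

The last claim is trivial for $\xi>1$. For $0<\zeta\le1$ and $x$ inside the support, $P_\zeta(x)=Q(z)$ with $z=\log(1+\zeta x)/\zeta$, and
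\[
|\partial_\zeta P_\zeta(x)|=g(z)(e^{-\zeta z}-1+\zeta z)/\zeta^2.
\]
This is at most $e^{-z}z^2/2\le2e^{-2}$ for $z\ge0$, and at most $g(z)e^{-z}\le4e^{-2}$ for $z<0$. Also $P_\zeta(x)$ is continuous in $\zeta\geq 0$ and vanishes to the left of the support. Hence $\|P_\xi-Q\|\le4e^{-2}\xi<\xi$ for $\xi\le1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Pup}]
(a) Multiply the first $\lceil n/2\rceil$ coordinates of $x$ by $\lambda$ to get $y$. Both $y$ and $y/\lambda$ are within distance $\lceil n/2\rceil$ of $x$, and $\hat\beta_n(y)=\lambda\hat\beta_n(y/\lambda)$. Let $\lambda\to\infty$.

(b) The bound $1/2$ follows from (a). In a restricted setting let $\ve>\delta$ and let $K\subset\Theta$ be compact. There is $\vartheta'\in\Theta\setminus K$, with shape close to $0$, such that $d_v(P_\xi,P_{\vartheta'})<\ve$. Coordinatewise maximal coupling gives $Y\sim P_{\vartheta'}^n$ with $\Pr(d(X,Y)\le\ve n)\to1$. By consistency, $\Pr(T_n(Y)\in K)\to0$.

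(c) The set $A=\{\hat\xi_n\notin\Xi\}$ is scale invariant, so $n\ve_n^*(T;X)\le d(X,A)=d(e^tX,A)$. For $t\in M$, couple $e^tX$ with $Y\sim Q^n$ so that $\Ew d(e^tX,Y)=n\delta$. It remains to add the inequality $\Ew d(Y,A)\le\sqrt{(n/2)\log(1/Q^n(A))}$ of Marton (1986).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lsh}]
Under $P_\xi$, the variable $\log|X_1|$ has a density which is positive a.e.\ on an interval and zero outside it. Hence its median is unique, and $H_{P_\xi}$ is continuous, starts at $0$, tends to $1$, and increases strictly while it is below $1$. By \eqref{bdry}, $|H_G-H_{G'}|\le4\|G-G'\|$. This gives the first claim. Continuity of $\sigma$ follows because $\xi\mapsto P_\xi$ is $\|\cdot\|$-continuous.

The probability $\pi=P_\xi((0,\infty))$ equals $1$ or $1-1/e$, independently of $\xi$. In either case $\pi>3/5$.

At one end, given $X_1>0$, a deterministic multiple of $X_1$ tends to $1$ in probability. This holds for $|\xi|X_1$ as $\xi\to-\infty$ in the GPD and GEVD. As $\xi\to\infty$, it holds for $X_1$ in the Weibull family and for $X_1/\xi$ in the Gamma family. So $s_{3/5}$, and with it $s$, tends to $0$, both for $P_\xi$ and for a sample with more than $3n/5$ positive observations.

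At the other end, the density of $\log X_1$ on $\{X_1>0\}$ tends to $0$ uniformly. In the GPD and GEVD it equals $g(z)(1-e^{-\xi z})/\xi\le1/\xi$, and $\xi\to\infty$. In the Weibull and Gamma families it is at most $\xi$ and $1/\Gamma(\xi)$, respectively, for $\xi\le1$, and $\xi\to0$. So $\limsup H_{P_\xi}(h)\le1-\pi<1/2$ for each $h$, and $\sigma\to\infty$. In the sample, with probability tending to $1$, no window of logarithmic length $h$ contains two positive observations. Every such window then contains fewer than $2n/5+1\le n/2$ points, whence $s_{1/2}(\hat F_X)\ge h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Lemma~\ref{Lsh} and \eqref{scale} yield the following criterion. Suppose that, over a collection of samples, $\hat s$ and $\hat m$ stay in a compact subset of $(0,\infty)$. In a restricted setting, suppose also that the samples avoid $A_n$ and that $\Delta$ is bounded away from $0$. Then $T_n$ stays in a compact subset of $\Theta$ which depends only on these bounds.

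In a restricted setting, apply \eqref{bdry} and Lemma~\ref{Lcross} to $D(t)=P_\xi(e^{-t}B_t)-Q(B_t)$. This gives $D(t)\le5\|\hat F_X-P_\xi\|+d(X,y)/n+5\|\hat F_{e^ty}-Q\|$ for all $t$ and $y$, and so
\begin{equation}\label{Dlow}
\Delta(\hat F_y)\ge\big(\delta-d(X,y)/n\big)/5-\|\hat F_X-P_\xi\|.
\end{equation}

(a) In probability, $\sigma(\tilde\xi_n)/\hat s\to1$ and $\tilde\beta_nm(P_{\tilde\xi_n})/\hat m\to1$. In a restricted setting, moreover, $\Delta(\hat F_X)\to\Delta(P_\xi)$, and this limit lies in $(0,\xi)$ by \eqref{Dlow} and Lemma~\ref{Lcross}. So with probability tending to $1$, no step of the construction alters $S_n$.

(b) Let $\ve<\ve'<b(\xi)$. With probability tending to $1$, all $y$ with $d(X,y)\le\ve n$ satisfy $|H_{\hat F_y}-H_{P_\xi}|<\ve'$, and the same bound holds for the c.d.f.s of $|x|$. Then $\hat m$ lies between the $(1/2-\ve')$- and $(1/2+\ve')$-quantiles of $|X_1|$. Choose $h_1,h_2>0$ with $H_{P_\xi}(h_1)<1/10$ and $H_{P_\xi}(h_2)>1/2+\ve'$. Then $\min(1,h_1)\le\hat s\le h_2+1$. In a restricted setting, \eqref{Dlow} shows that with probability tending to $1$ all these $y$ also satisfy $\Delta(\hat F_y)\ge(\delta-\ve)/10>n^{-1/4}$, so that $y\notin A_n$. The criterion gives $\ve^*\ge\ve$. Equality follows from (a) and Proposition~\ref{Pup}(b).

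(c) Almost surely the $|X_i|$ are distinct and nonzero. Let $d(X,y)\le k=\lfloor(n-1)/2\rfloor$. More than half of the observations are unchanged. Hence $\hat m\in[\min_i|X_i|,\max_i|X_i|]$, and $s_{1/2}(\hat F_y)$ is at most the range of the $\log|X_i|$. For $n\ge4$ we have $\lfloor3n/5\rfloor+1\ge k+2$, so a window with more than $3n/5$ points contains two unchanged ones. Hence $s_{3/5}(\hat F_y)$ is at least the smallest gap between the $\log|X_i|$. Since $Q$ is continuous, $\Delta(\hat F_y)\ge1/(2n)$. The criterion gives the lower bounds. The upper bounds follow from Proposition~\ref{Pup}(a) and the failure of $T_n$ on $A_n$.

(d) As $\hat s$ tends to $0$ or $\infty$, both $\min C$ and $\max C$ tend to the corresponding end of the unrestricted range. The probability of more than $3n/5$ positive observations does not depend on $\xi$ and tends to $1$ with $n$. So Lemma~\ref{Lsh} gives level $1$ at both unrestricted ends, and at the end $\xi\to\infty$ of a restricted setting. At the end $\xi\downarrow0$, use \eqref{level} and $A_n\subset\{\hat\xi_n\notin\Xi\}$.
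\end{proof}

\begin{proof}[Proof of Lemma~\ref{Ltr}]
We use Marton's coupling. Let $\nu_i$ be the conditional law of the $i$-th coordinate under $Q^n(\,\cdot\mid E)$, given that the earlier ones equal $Y_1,\dots,Y_{i-1}$. Given the earlier pairs, draw $(X_i,Y_i)$ from a maximal coupling of $P$ and $\nu_i$. Then $X$ and $Y$ have the required laws. By the chain rule, the relative entropies $K_i=\mathrm{KL}(\nu_i\,\|\,Q)$ satisfy $\sum_i\Ew K_i=\Lambda$.

Write $R=\sum_iR_i$ with $R_i=1_{\{X_i\ne Y_i\}}-1_B(X_i)+1_B(Y_i)\ge0$. If $r$ is the density of $\nu_i$, the conditional mean of $R_i$ given the earlier pairs is
\[
\int(f-r)_+-\int_B(f-r)=\int_B(r-f)_++\int_{B^c}(f-r)_+ .
\]
The integrand on the right vanishes unless $f$ lies between $g$ and $r$. Put $w=|\sqrt r-\sqrt g|$. Where the integrand does not vanish, it is at most $|r-g|\le2w\sqrt g+w^2$, and $w\ge|\sqrt f-\sqrt g|$.

On the set $\{|\sqrt f-\sqrt g|\le\tau\sqrt g\}$, bound the integral of $2w\sqrt g$ by the Cauchy--Schwarz inequality. At the remaining points where the integrand does not vanish, $\sqrt g\le w/\tau$. Since $\int w^2\le K_i$, the conditional mean of $R_i$ is at most
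\[
2\sqrt{\omega(\tau)K_i}+(1+2/\tau)K_i.
\]
Sum over $i$ and use $\sum_i\Ew\sqrt{K_i}\le\sqrt{n\Lambda}$. For the last claim take $\tau=n^{-1/3}$ and note that $\omega(0+)=Q(f=g)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
\emph{Step 1: preliminaries.} Put
\[
U_{n,t}=\sqrt n\,(\hat F_X-P_\xi)(e^{-t}B_t),\qquad V_{n,t}(y)=\sqrt n\,(\hat F_y-Q)(B_t).
\]
The sets with at most five boundary points form a Donsker class. So $U_n\Rightarrow U$ and, under $Q^n$, $V_n\Rightarrow V$, both in $\ell^\infty(\R)$. By Lemma~\ref{Lcross}, $f_t\ne g$ a.e.\ under $Q$, and hence under $P^t\ll Q$. By dominated convergence, $t\mapsto1_{B_t}$ is continuous in $L_2(Q)$ and $t\mapsto1_{e^{-t}B_t}$ is continuous in $L_2(P_\xi)$. Thus $U$ and $V$ have continuous paths. By \eqref{bdry} and the Dvoretzky--Kiefer--Wolfowitz inequality, $\sup_t|U_{n,t}|$ is uniformly integrable. Each $V_t$ is nondegenerate, because $0<Q(B_t)<1$.

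The functions $\phi_n(u)=\sqrt n\,\{\min(1/2,\delta+u/\sqrt n)-b(\xi)\}$ and $\phi$ are nondecreasing, concave and $1$-Lipschitz, and vanish at $0$. Moreover $\phi_n\le\phi$, and $\phi_n\to\phi$ locally uniformly.

\emph{Step 2: $\kappa$ is finite and continuous.} Large constants $c$ are feasible in \eqref{kappa}. For fixed $t\in M$, every feasible $c$ satisfies $c_t\ge\Phi^{-1}(p)(\operatorname{Var}V_t)^{1/2}$. So $\kappa(p)$ is finite. The objective is concave in $c$. So is $\log\Pr(V<c\text{ on }M)$, because Gaussian measures are log-concave (Borell, 1974). Hence $\kappa$ is a concave function of $\log p$, and is continuous on $(0,1)$.

\emph{Step 3: the upper bound.} Let $A=\{\hat\xi_n\notin\Xi\}$, $t\in M$ and $\eta'>0$. Let $c$ be any number for which $E=A\cap\{V_{n,t}\ge c\}$ has $Q^n(E)\ge\eta'$. Apply Lemma~\ref{Ltr} to $P^t$, $Q$ and $E$, with $e^tX$ as the first sample. Then $e^{-t}Y\in A$, and therefore
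\[
n\ve_n^*(T;X)\le d(e^tX,Y)=N(e^tX)-N(Y)+R\le n\delta+\sqrt n\,(U_{n,t}-c)+R.
\]
Taking conditional expectations given $X$ yields
\begin{equation}\label{key}
\sqrt n\,\big(\ve_n^*(T;X)-\delta\big)\le U_{n,t}-c+\rho_{n,t}(X),\qquad\rho_{n,t}\ge0,\quad\Ew\rho_{n,t}\to0,
\end{equation}
where the convergence is uniform over all such $c$.

Fix $0<\eta<p/5$. Divide $\R$ into closed intervals of equal length, and let $M_0$ consist of the least and the greatest point of $M$ in each interval that meets $M$. Let $I$ denote piecewise linear interpolation from $M_0$ to $M$. By path continuity, the intervals can be taken so short that
\begin{equation}\label{interp}
\Ew\max_M|U-IU|\le\eta,\qquad\Pr\big(\max_M|V-IV|\ge\eta\big)\le\eta.
\end{equation}
For large $n$ we have $Q^n(A)\ge p-\eta$. Put $\eta'=\eta/|M_0|$. For $t\in M_0$, let $c_{n,t}$ be the largest $c$ with $Q^n(A\cap\{V_{n,t}\ge c\})\ge\eta'$. Then $Q^n(A\cap\{V_{n,t}>c_{n,t}\})\le\eta'$, so
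\[
Q^n(V_n\le c_n\text{ on }M_0)\ge p-2\eta.
\]
The c.d.f.\ of $(V_t)_{t\in M_0}$ is continuous, so the c.d.f.s of $(V_{n,t})_{t\in M_0}$ converge to it uniformly. Hence $\Pr(V\le c_n\text{ on }M_0)\ge p-3\eta$ for large $n$. By \eqref{interp}, the function $Ic_n+\eta$ is feasible in \eqref{kappa} at level $p-4\eta$. Also
\[
\min_M(U-Ic_n-\eta)\ge\min_{M_0}(U-c_n)-\eta-\max_M|U-IU|,
\]
and therefore
\[
\Ew\phi\big(\min_{M_0}(U-c_n)\big)\le\kappa(p-4\eta)+2\eta.
\]
On the other hand, \eqref{key}, the bound $\ve_n^*\le1/2$ and $\phi_n\le\phi$ give
\[
\sqrt n\,(\bar\ve_n^*-b(\xi))\le\Ew\phi\big(\min_{M_0}(U_n-c_n)\big)+o(1).
\]
By weak convergence and uniform integrability, $U_n$ and $U$ can be coupled on $M_0$ so that $\Ew\max_{M_0}|U_n-U|\to0$. We may thus replace $U_n$ by $U$, whatever the $c_n$ are. This shows
\[
\limsup_n\sqrt n\,(\bar\ve_n^*-b(\xi))\le\kappa(p-4\eta)+2\eta.
\]
Letting $\eta\to0$ and using Step 2 proves (a).

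\emph{Step 4: attainment.} We use the following fact. Let $J\ge0$ be continuous with a nonempty zero set and $\liminf_{|t|\to\infty}J(t)>0$. Let $Z_n\Rightarrow Z$ in $\ell^\infty(\R)$, where $Z$ has continuous paths. Then
\begin{equation}\label{loc}
\sup_t\big(Z_{n,t}-\sqrt n\,J(t)\big)\Rightarrow\max_{J(t)=0}Z_t.
\end{equation}
For uniformly convergent deterministic paths this holds because $J$ is bounded away from $0$ outside each neighborhood of its compact zero set. The extended continuous mapping theorem then gives \eqref{loc}.

Let $c$ be feasible in \eqref{kappa}, and extend it to a bounded continuous function on $\R$. With $J=(D-\delta)/2$ put
\[
W_n=\big\{y:\ \|\hat F_y-Q\|\le n^{-1/4},\ V_{n,t}(y)\le c_t+\sqrt n\,J(t)\text{ for all }t\big\},\qquad A_n=\bigcup_te^{-t}W_n.
\]
Each $B_t$ is open, so $W_n$ is closed and $A_n$ is $\sigma$-compact. Hence the $A_n$ are failure sets. By \eqref{loc} and the portmanteau theorem,
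\[
\liminf_nQ^n(A_n)\ge\liminf_nQ^n(W_n)\ge\Pr\big(\max_M(V-c)<0\big)\ge p.
\]
If $y\in A_n$, then $e^ty\in W_n$ for some $t$. For this $t$,
\[
\hat F_y(e^{-t}B_t)\le Q(B_t)+J(t)+c_t/\sqrt n,\qquad\hat F_X(e^{-t}B_t)=Q(B_t)+\delta+2J(t)+U_{n,t}/\sqrt n.
\]
Subtracting, we obtain
\[
d(X,A_n)/n\ge\delta+L_n/\sqrt n,\qquad L_n=\inf_t\big(U_{n,t}-c_t+\sqrt n\,J(t)\big).
\]
By \eqref{loc}, $L_n\Rightarrow\min_M(U-c)$. The $L_n$ are uniformly integrable, since $|L_n|\le\sup_t|U_{n,t}-c_t|$. Theorem~\ref{T1}(c) now gives
\begin{equation}\label{low}
\sqrt n\,(\bar\ve_n^*-b(\xi))\ge\Ew\phi_n(L_n)-n^{-1/2}\longrightarrow\Ew\phi\big(\min_M(U-c)\big).
\end{equation}

Finally, take feasible functions $c^{(j)}$ whose objective exceeds $\kappa(p)-1/j$. Choose $n_1<n_2<\cdots$ such that, for $n\ge n_j$, the sets built from $c^{(j)}$ satisfy $Q^n(A_n)\ge p-1/j$ and $\Ew\phi_n(L_n)\ge\kappa(p)-2/j$. Use $c^{(j)}$ for $n_j\le n<n_{j+1}$. By Theorem~\ref{T1}(d) the guarded estimator has level $p$, and (b) follows from \eqref{low} and (a).
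\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cif}]
Under $Q^n$, the pair $(\sqrt n\,\hat\xi_n,V_{n,t})$ has a centered normal limit with positive variances and correlation less than $1$. So $\liminf_nQ^n(\hat\xi_n<0,\ V_{n,t}>c)>0$ for every $c$. Since $\Ew U_{n,t}=0$, \eqref{key} gives $\limsup_n\sqrt n\,(\bar\ve_n^*-\delta)\le-c$ for every $c$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PGPD}]
The functions $xg(x)$ and $xf_t(x)$ are strictly unimodal and vanish at $0$ and $\infty$. So for $h>0$, each of $Q$ and $P^t$ has a unique window $[a,ae^h]$ of maximal mass. It is characterized by equal values of the respective function at its two ends. Put $u=e^{-h}$ and $v=u^{1/(1+\xi)}$. Solving for $a$ gives $a=hu/(1-u)$ for $Q$, and $1+\xi a=(1-u)/(1-v)$ for $P_\xi$. Hence
\[
H_Q(h)=(1-u)u^{u/(1-u)},\qquad H_{P_\xi}(h)=(1-v)^{1+1/\xi}(1-u)^{-1/\xi}.
\]
If $I_h$ is the maximal window of $Q$, then for all $t$ and $h$,
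\begin{equation}\label{dual}
D(t)\ge Q(I_h)-P^t(I_h)\ge H_Q(h)-H_{P_\xi}(h).
\end{equation}

Let $t\in M$. By \eqref{llr}, $\{f_t<g\}$ is an interval $(a_1,a_2)$ with $0\le a_1<a_2<\infty$. Since $\partial_tf_t=-(xf_t)'$ and $f_t\ne g$ a.e.\ on $x>0$, dominated convergence gives
\[
0=D'(t)=\int_{B_t}\partial_tf_t=a_2f_t(a_2)-a_1f_t(a_1).
\]
So $a_1>0$, and $f_t=g$ at both $a_1$ and $a_2$. Thus $[a_1,a_2]$ is the maximal window for both $P^t$ and $Q$ at $h_0=\log(a_2/a_1)$, and \eqref{dual} is an equality at $(t,h_0)$. This proves \eqref{delta}.

It follows that \eqref{dual} is an equality for every $t\in M$ and every maximizing $h$. Equality in the first step forces $I_h=[a_1,a_2]$, so the maximizer is unique. Equality in the second step forces $I_{h_0}$ to be the maximal window of $P^t$, which determines $t$. As $Q(B_t)=1-\gamma$, the formula for $\kappa(p)$ follows.

For the sets \eqref{AGPD}, the bound $H_{\hat F_y}(h_0)\ge\hat F_y(I_{h_0})$ and the central limit theorem give $\liminf_nQ^n(A_n)\ge p$. One replacement changes $H$ by at most $1/n$. So $d(X,A_n)/n\ge\delta+L_n/\sqrt n$, where
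\[
L_n=\kappa(p)-\sqrt n\,\big(H_{\hat F_X}(h_0)-H_{P_\xi}(h_0)\big).
\]
Apply \eqref{loc} with $J(t)=H_{P_\xi}(h_0)-P_\xi([e^t,e^{t+h_0}])$, which has a single zero. It shows that $L_n$ has a normal limit with mean $\kappa(p)$. The $L_n$ are uniformly integrable as before, and we conclude as in \eqref{low}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Pgen}]
The upper bound is proved as in Proposition~\ref{Pup}(b). For the construction, exhaust $\Xi$ by nonempty compact sets $K_j$, each contained in the interior of the next. By compactness in $L_1$, there are increasing integers $J_j\ge1$ such that every model density with shape in $K_j$, at any scale, is within $1/j$ in $L_1$ of a step function with at most $J_j$ jumps. Given two such densities, let $B$ be the set where the first step function exceeds the second. Then $B$ has at most $2J_j$ boundary points, and
\[
P_\vartheta(B)-P_{\vartheta'}(B)\ge d_v(P_\vartheta,P_{\vartheta'})-4/j.
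\]

If $S_n(y)\in\Theta$, let $j$ be the least index with $\tilde\xi_n(y)\in K_j$, and keep $\hat\xi_n=\tilde\xi_n$ provided that
\[
\|\hat F_y-P_{S_n(y)}\|+n^{-1/4}\le1/(jJ_j).
\]
In all other cases let $\hat\xi_n$ be a fixed point of $K_1$. Define $\hat\beta_n$ by \eqref{scale}. By uniqueness of the median, $m(P_\xi)$ is continuous in $\xi$ and is the limit of $\hat m$ at the model. At the model, $j$ is bounded in probability and the left side above tends to $0$. Hence $P_\xi^n(T_n=S_n)\to1$.

Let $\ve<\min(1/2,\delta^*(\xi))$. Suppose that $\|\hat F_X-P_\xi\|\le n^{-1/4}$, an event whose probability tends to $1$, and let $d(X,y)\le\ve n$. If $\tilde\xi_n(y)$ is kept and $\xi\in K_j$, then \eqref{bdry} gives
\[
d_v(P_\xi,P_{S_n(y)})\le\ve+6/j.
\]
Since $\tilde\xi_n(y)\notin K_{j-1}$ and $\ve<\delta^*(\xi)$, this bounds $j$ by a constant depending only on $\xi$ and $\ve$. So $\hat\xi_n(y)$ stays in a fixed compact set. The median $\hat m$ is controlled as in the proof of Theorem~\ref{T1}(b), and hence so is $\hat\beta_n$.
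\end{proof}

\end{document}
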